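\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\head}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\ind}[1]{[\![#1]\!]}
\newcommand{\yx}{y\!x}
\newcommand{\Y}{\mathcal Y}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\disc}{{\boldsymbol\gamma}}
\newcommand{\eps}{\epsilon}

\title{\bf Asymptotic Optimality Without a Model Class:\\
A Classification of Summable Discount Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent matches a policy if, on average over its life, it would gain no discounted
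value by handing control to that policy. For bounded rewards, we determine exactly
which summable discount functions allow one randomised agent to match every computable
policy, almost surely, in every environment, computable or not. The criterion is a
series test. It holds if the effective horizon at time $t$ is $o(t/\log\log t)$, and
fails if the horizon is eventually at least a constant multiple of $t/\log\log t$.
The same test decides whether there is a weakly asymptotically optimal agent for the
class of all environments that have a computable optimal policy. If the averages need
only converge in mean, the criterion becomes a horizon of $o(t)$. In this class no
discount function admits a strongly asymptotically optimal agent, or a deterministic
weakly asymptotically optimal one.
\end{abstract}

{\small\tableofcontents}
\newpage

\section{Introduction}

A generally intelligent agent should learn to do well at any task that some program
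can do well. This is different from learning how the world works. A good driver
cannot predict the traffic, and a simple policy may be optimal in an environment that
has no finite description.

Lattimore and Hutter \cite{LH11} made ``learning to do well'' precise by comparing the
discounted value of the agent with the best value available from the history that the
agent has reached.
\begin{enumerate}
\item Strong asymptotic optimality asks that the difference tend to zero.
\item Weak asymptotic optimality asks that its running average tend to zero.
\end{enumerate}
Appealing to the Church--Turing thesis, they assumed that the environment is
computable. For deterministic computable environments they constructed a weakly
asymptotically optimal agent under geometric discounting, and ruled out deterministic
ones for a discount function whose horizon grows linearly. They asked for a
classification of all discount functions.

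Later work strengthened the positive result. Bayesian agents can stop exploring too
early \cite{Ors10}, but BayesExp is weakly asymptotically optimal in countable classes
of stochastic environments under a sublinear horizon condition \cite{Lat13,LH15}. In
such classes Thompson sampling is asymptotically optimal in mean \cite{LLOH16}, and
the randomised agent Inq is strongly asymptotically optimal if the horizon is bounded
\cite{CCH19}. Optimism handles finite and compact classes \cite{SH12}. The model-free
agent of \cite{KL26} is asymptotically $\eps$-optimal if its hypothesis class contains
the true distribution of its returns. Each of these results assumes that the agent
holds a class of models, one of which is correct.

In this paper we drop that assumption and solve the classification problem that
results. The agent is given only a countable set $\Pi$ of policies, for instance all
computable ones. The environment is arbitrary. It may be stochastic and incomputable,
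and it may react to everything the agent has done. The agent \emph{matches} $\Pi$ if
its average value is asymptotically at least that of each policy in $\Pi$, with both
values taken from the agent's own histories. Such an agent is weakly asymptotically
optimal in every environment for which $\Pi$ contains an optimal policy.

Whether it exists depends on the discount function, and the dependence has a simple
description. Cut time into consecutive effective horizons, toss a fair coin for each,
and consider the fraction of time spent under heads. We prove that the computable
policies can be matched \emph{if and only if this fraction converges to $1/2$ almost
surely}. We call such discount functions \emph{averaging}, and identify them by an
explicit series test. For the class of environments with a computable optimal policy,
the full answer is as follows. Rewards are bounded and the discount function is
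summable, but it need not be monotone, regular or computable.

\begin{center}
\begin{tabular}{|l|l|}
\hline
{\bf Requirement on the loss of value} & {\bf An agent exists}\\
\hline
Tends to zero almost surely (strong) & never\\
Tends to zero in mean & never\\
Average tends to zero, deterministic agent & never\\
Average tends to zero almost surely (weak) & iff the discount is averaging\\
Average tends to zero in mean & iff the horizon is $o(t)$\\
\hline
\end{tabular}
\end{center}

For regularly growing horizons the boundary of the fourth row lies at $t/\log\log t$.
Thus a sublinear horizon is no longer enough. The obstruction already appears in
deterministic environments where it is optimal to repeat one action forever. Beyond
the boundary, no agent has a better worst-case chance of success in these environments
than one that guesses the action at the start and never learns.

The closest earlier results without a model class come from learning with expert
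advice in reactive environments \cite{FM06,PH05}. In particular, Poland and Hutter
\cite{PH05} compete with countably many experts by running a bandit algorithm over
periods of growing length. Their comparison uses undiscounted losses over those
periods, and a rival expert takes over only at the start of a period. Asymptotic
optimality requires a comparison from every time-step under a prescribed discount
function. Long undiscounted periods favour policies of high average reward, which need
not have high discounted value. Competing instead with what a policy would have earned
if followed from the first time-step is impossible in general \cite{ADT12}.

Our agent also runs a bandit algorithm, a variant of Exp3 \cite{ACFS02} with the
linear update of \cite{CMS07}. Under geometric discounting, the reward collected in a
trial of geometric length is an unbiased estimate of the unnormalised value. Xu, Dong
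and Van Roy \cite{XDV24} use this to decide when to resample in a continuing Markov
decision process. We obtain a corresponding identity for every discount function by
timing the trials with weighted reservoir sampling \cite{Cha82}, and then prove a tail
bound of the order needed to meet the lower bound. The lower bound uses a second
moment argument in the style of Kakutani's theorem on product measures \cite{Kak48}.
Laws of large numbers for weighted averages are classical \cite{Hil51,JOP65}. Our
contribution is to show that one of them decides whether an agent exists.

\section{Notation and Definitions}

The notation mostly follows \cite{LH11}. Intervals are sets of integers,
$z^+:=\max\{z,0\}$, and $\ind{\cdot}$ is the indicator function.

\head{Environments and Optimality}
At time $t=1,2,\dots$ the agent takes an action $y_t\in\Y$ and receives a pair
$x_t=(o_t,r_t)\in\X:=\mathcal O\times\mathcal R$ of an observation and a reward. The
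history before time $t$ is $\yx_{<t}:=y_1x_1\cdots y_{t-1}x_{t-1}$.

\begin{assumption}
$\Y$ and $\mathcal O$ are finite and non-empty, $|\Y|\ge2$, and
$\mathcal R=[0,1]\cap\mathbb Q$.
\end{assumption}

Rewards are rational so that histories can be given to programs as inputs.

\begin{definition}[Environments and Policies]
An \emph{environment} $\mu$ assigns a distribution on $\X$ to each $\yx_{<t}y_t$. A
\emph{policy} $\pi$ assigns a distribution on $\Y$ to each $\yx_{<t}$. Either is
\emph{deterministic} if all these distributions are point masses. A \emph{constant}
policy always takes the same action.
\end{definition}

An algorithm with private coins defines a policy. The probability of $y_t$ is the
conditional probability that the algorithm outputs $y_t$ when fed $x_{<t}$, given that
its earlier outputs were $y_{<t}$. The algorithm and this policy generate the same
distribution on histories in every environment.

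\begin{definition}[Discount Function and Values]
A \emph{discount function} is a sequence $\disc$ with $\gamma_t\ge0$ and
$0<\Gamma_t:=\sum_{s\ge t}\gamma_s<\infty$ for all $t$. The value of a policy $\rho$
and the optimal value are
\[
V^\rho_\mu(\yx_{<t}):=\frac1{\Gamma_t}\,\E^\rho_\mu\Big[\sum_{s\ge t}\gamma_sr_s
\,\Big|\,\yx_{<t}\Big],\qquad V^*_\mu:=\sup_\rho V^\rho_\mu ,
\]
where the expectation refers to running $\rho$ in $\mu$ from $\yx_{<t}$ onwards.
\end{definition}

From now on the history is always generated by the agent $\pi$ in the environment
under discussion. We abbreviate the values at this history by $V^\rho_t$ and $V^*_t$,
and call $g_t:=V^*_t-V^\pi_t\in[0,1]$ the \emph{gap}.

\begin{definition}[Asymptotic Optimality]
In a class $\M$, the policy $\pi$ is
\begin{enumerate}
\item \emph{strongly asymptotically optimal} if $g_t\to0$ almost surely,
\item \emph{asymptotically optimal in mean} if $\E g_t\to0$,
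\item \emph{weakly asymptotically optimal} if $\frac1n\sum_{t\le n}g_t\to0$ almost
surely,
\item \emph{weakly asymptotically optimal in mean} if $\frac1n\sum_{t\le n}\E g_t\to0$,
\end{enumerate}
where in each case the limit is required for every $\mu\in\M$.
\end{definition}

\begin{definition}[Matching]
The policy $\pi$ \emph{matches} a set $\Pi$ of policies if, for every environment and
every $\rho\in\Pi$,
\begin{equation}\label{eq:match}
\Big(\frac1n\sum_{t=1}^n\big[V^\rho_t-V^\pi_t\big]\Big)^{\!+}\longrightarrow0
\end{equation}
almost surely. It \emph{matches $\Pi$ in mean} if the expectation of the left side
tends to zero.
\end{definition}

\begin{definition}[Solvable Environments]
$\M(\Pi)$ is the class of environments $\mu$ such that for every $\eps>0$ some
$\rho\in\Pi$ satisfies
\[
\limsup_{n\to\infty}\frac1n\sum_{t=1}^n
\big[V^*_\mu(\yx_{<t})-V^\rho_\mu(\yx_{<t})\big]\le\eps
\quad\text{on every infinite history.}
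\]
$\M_0$ is the class of deterministic environments with rewards in $\{0,1\}$ in which
some constant policy is optimal at every history.
\end{definition}

If $\pi$ matches $\Pi$, then it is weakly asymptotically optimal in $\M(\Pi)$, because
$g_t=(V^*_t-V^\rho_t)+(V^\rho_t-V^\pi_t)$. The same implication holds in mean, by
Fatou's lemma.

When $\Pi$ is the set of computable deterministic policies, $\M(\Pi)$ contains the
uncountable class $\M_0$. If $t\mapsto\Gamma_t$ is computable, it also contains every
computable stochastic environment. Indeed, a finite expectimax search then finds at
time $t$ an action whose optimal value is within $2^{-t}$ of the best, and the
resulting policy loses at most $2^{1-t}$ from time $t$ on. Under geometric discounting
it contains all finite Markov decision processes with arbitrary real transition
probabilities, since these have optimal policies given by finite tables.

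\head{Horizons and Blocks}
The \emph{effective horizon} is
\[
H_t:=\min\{h\ge0:\Gamma_{t+h+1}<\Gamma_t/2\},
\]
which is written $H_t(1/2)$ in \cite{LH11}. Put $t_1:=1$ and
$t_{i+1}:=t_i+H_{t_i}+1$. The $i$th \emph{block} is $I_i:=[t_i,t_{i+1})$. By
construction,
\begin{equation}\label{eq:blocks}
\Gamma_{t_{i+1}}<\Gamma_{t_i}/2\le\Gamma_t\qquad\text{for all }t\in I_i .
\end{equation}

\begin{definition}[Averaging Discount Function]
For $\eps\in(0,1]$ let $N_j(\eps)$ be the least number of blocks that together contain
at least $\eps2^j$ of the times $1,\dots,2^j$. The discount function is
\emph{averaging} if
\begin{equation}\label{eq:test}
\sum_{j=1}^\infty2^{-N_j(\eps)}<\infty\qquad\text{for every }\eps\in(0,1].
\end{equation}
\end{definition}

The next two statements are proved in the appendix. The lemma is used in the main
proofs, while the proposition explains the definition.

\begin{lemma}\label{lem:N}
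\begin{enumerate}
\item If $\disc$ is averaging, then $\sum_je^{-cN_j(\eps)}<\infty$ for all $c>0$ and
all $\eps$. If it is not, then $\sum_j8^{-N_j(\eps)}=\infty$ for some $\eps$.
\item The following are equivalent: $H_t=o(t)$; $|I_i|=o(t_i)$; and
$N_j(\eps)\to\infty$ for every $\eps$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:avg}
\begin{enumerate}
\item If $H_t=o(t/\log\log t)$, then $\disc$ is averaging.
\item If $H_t\ge ct/\log\log t$ for some $c>0$ and all large $t$, then it is not.
\item Select each block independently with probability $1/2$. The union of the selected
blocks has asymptotic density $1/2$ almost surely if and only if $\disc$ is averaging.
\end{enumerate}
\end{proposition}

\section{Non-Existence of Asymptotically Optimal Policies}

The negative theorem has four parts, all concerning the class $\M_0$. The first two
hold for every discount function. The last two give the necessary conditions in our
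classification.

\begin{theorem}\label{thm:neg}
Let $\disc$ be any discount function.
\begin{enumerate}
\item No deterministic policy is weakly asymptotically optimal in $\M_0$.
\item No policy is strongly asymptotically optimal in $\M_0$, or asymptotically optimal
in mean in $\M_0$.
\item If $H_t$ is not $o(t)$, then no policy is weakly asymptotically optimal in mean
in $\M_0$.
\item If $\disc$ is not averaging, then for every policy and every $\beta>0$ there is
an environment in $\M_0$ in which
\[
\Pb\Big(\frac1n\sum_{t=1}^ng_t\to0\Big)\le\frac1{|\Y|}+\beta .
\]
\end{enumerate}
\end{theorem}

The constant in Part 4 is best possible. An agent that draws one action uniformly and
repeats it forever succeeds with probability at least $1/|\Y|$ throughout $\M_0$.

All environments in this section emit a constant observation, which we omit. Part 1 is
a version of the classical argument against deterministic prediction \cite{Cov65}.

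\begin{proof}[Proof of Theorem \ref{thm:neg}, Part 1]
Let $y^0_1,y^0_2,\dots$ be the actions of $\pi$ when all its rewards are zero. For
$\theta\in\Y$ let $\nu_\theta$ pay $r_t=\ind{y_t=\theta\ne y^0_t}$. Always playing
$\theta$ is optimal, so $\nu_\theta\in\M_0$. In $\nu_\theta$ the policy $\pi$ plays
$y^0$ and earns nothing, so
$g_t=\Gamma_t^{-1}\sum_{s\ge t}\gamma_s\ind{y^0_s\ne\theta}$. For two distinct choices
of $\theta$ these gaps sum to at least $1$. Hence for one of them the average gap has
limit superior at least $1/2$.
\end{proof}

A randomised agent is harder to defeat. The optimal action never changes, so evidence
about it accumulates for the whole of the agent's life. Moreover, the agent can lose
value only when actions have different rewards, and those are the occasions that
supply evidence. We proceed in three steps.
\begin{enumerate}
\item Find infinitely many small groups of blocks, each occupying a fixed fraction of
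the time elapsed by its end.
\item Let the action matter only in a sparse random selection of these groups. The
selection is so sparse that the entire history is almost independent of the optimal
action.
\item Show that the selection is still dense enough for the agent to lose value in
infinitely many groups.
\end{enumerate}

\begin{definition}[Test Sequence]
A \emph{test sequence} consists of non-empty finite sets $A_1,A_2,\dots$ of block
indices such that $\max A_m<\min A_{m+1}$, all indices in $\bigcup_mA_m$ have the same
parity, and $\sum_m8^{-|A_m|}=\infty$. Write $T_m:=\bigcup_{i\in A_m}I_i$. The sequence
is \emph{heavy} if $|T_m|\ge c\max T_m$ for some $c>0$ and all $m$.
\end{definition}

\begin{lemma}\label{lem:heavy}
If $H_t$ is not $o(t)$, there is a heavy test sequence of singletons. If $\disc$ is not
averaging, there is a heavy test sequence.
\end{lemma}

\begin{proof}
If $H_t$ is not $o(t)$, Lemma \ref{lem:N} gives $c>0$ with $|I_i|\ge ct_{i+1}$ for
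infinitely many $i$. Infinitely many of these indices have the same parity, which
proves the first claim.

For the second claim we may therefore assume $|I_i|=o(t_i)$. Choose $\eps$ with
$\sum_j8^{-N_j(\eps)}=\infty$. For large $j$, every block meeting $[1,2^j]$ has length
at most $\eps2^j/4$. Take $N_j(\eps)$ blocks as in the definition of $N_j(\eps)$, and
discard those that start at or before $\eps2^j/4$. This removes at most $\eps2^j/2$
times. Of the remaining blocks, keep the parity class of greater total length. We are
left with at most $N_j(\eps)$ blocks, of total length at least $\eps2^j/4$, all inside
$(\eps2^j/4,\,2^{j+1}]$.

Fix $d$ with $2^d\ge8/\eps$. These intervals are disjoint for values of $j$ that differ
by at least $d$. Sort the large $j$ into $2d$ classes according to $j\bmod d$ and the
parity that was kept. The series $\sum_j8^{-N_j(\eps)}$ diverges on one class, and
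that class gives a heavy test sequence with $c=\eps/8$.
\end{proof}

\begin{lemma}[Hiding Lemma]\label{lem:hide}
Let $(A_m)$ be a test sequence and $\pi$ a policy.
\begin{enumerate}
\item For every $\beta\in(0,1)$ there is an environment in $\M_0$ in which, with
probability at least $1-1/|\Y|-\beta$,
\[
\frac1{|T_m|}\sum_{t\in T_m}g_t\ge\frac1{32}\qquad\text{for infinitely many }m.
\]
\item If every $A_m$ is a singleton, there is an environment in $\M_0$ in which
$|T_m|^{-1}\sum_{t\in T_m}\E g_t$ does not tend to zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Throughout, $i$ ranges over the block indices with the parity of the test sequence.

\emph{The environments.}
Let $d_i:=t_{i+1}-1$ be the last time in $I_i$. For $\theta\in\Y$ and binary sequences
$\sigma,\psi$, the environment $\nu_{\theta,\sigma,\psi}$ pays zero before the first
$d_i$, and at every time in $[d_i,d_{i+2})$ it pays
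\[
z_i:=\begin{cases}\ind{y_{d_i}=\theta}&\text{if }\sigma_i=1,\\
\psi_i&\text{if }\sigma_i=0.\end{cases}
\]
From any history, always playing $\theta$ maximises every future reward. So these
environments belong to $\M_0$.

For $t\in I_i$ let $f_t(\theta)$ be the probability that $y_{d_i}\ne\theta$ given
$\yx_{<t}$. The rewards in $[t,d_i)$ repeat a reward already seen, or are zero if $i$
is the first index. Hence $f_t(\theta)$ is the same function of $\yx_{<t}$ in all our
environments. Put $F_i(\theta):=\sum_{t\in I_i}f_t(\theta)$. This is determined by
$\yx_{<d_i}$, and
\begin{equation}\label{eq:two}
F_i(\theta)+F_i(\theta')\ge|I_i|\qquad\text{whenever }\theta\ne\theta'.
\end{equation}
By (\ref{eq:blocks}) we have
$\Gamma_{d_{i+2}}\le\Gamma_{t_{i+2}}<\Gamma_{d_i}/2$, and $\Gamma_{d_i}\ge\Gamma_t/2$
for $t\in I_i$. The reward $z_i$ therefore has weight at least $1/4$ in the value at
every $t\in I_i$. It follows that, in $\nu_{\theta,\sigma,\psi}$,
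\begin{equation}\label{eq:gap}
\sum_{t\in I_i}g_t\ge\tfrac14\,\sigma_iF_i(\theta).
\end{equation}

\emph{A random choice of environment.}
Define
\[
n_m:=|A_m|,\qquad s_m:=1+\sum_{l\le m}8^{-n_l},\qquad
q_m:=\frac{\beta\,4^{-n_m}}{s_m},\qquad \kappa_m:=\frac{8^{-n_m}}{s_m}.
\]
Since $s_m\to\infty$ and $\sum_{L<m\le M}\kappa_m\ge1-s_L/s_M$, every tail of
$\sum_m\kappa_m$ is at least $1$. Also $8^{-n_m}/s_m^2\le1/s_{m-1}-1/s_m$. Thus
\begin{equation}\label{eq:series}
\sum_m\kappa_m=\infty,\qquad\sum_mq_m^2\,2^{n_m}\le\beta^2 .
\end{equation}
Let the $\psi_i$ be independent fair bits. Independently for each $m$, let
$(\sigma_i)_{i\in A_m}$ consist of independent fair bits with probability $q_m$, and of
zeros otherwise. All other $\sigma_i$ are zero. Generate the actions of $\pi$ from an
independent random seed $\omega$. Write $\Pb_\theta$ for the joint law when $\pi$ runs
in $\nu_{\theta,\sigma,\psi}$. Write $\Pb_\circ$ for the law when $\sigma$ is
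identically zero, which does not depend on $\theta$.

\emph{The history reveals almost nothing.}
Define the agreement bits
\[
a_i=a_i(\theta):=\ind{\,z_i=\ind{y_{d_i}=\theta}\,},\qquad
e_i:=\ind{\,\psi_i=\ind{y_{d_i}=\theta}\,}.
\]
The action $y_{d_i}$ is determined by $\omega$, $\sigma$ and the earlier bits of
$\psi$. Hence under both $\Pb_\theta$ and $\Pb_\circ$ the $e_i$ are independent fair
bits, independent of $(\omega,\sigma)$. Moreover $a_i=\max\{\sigma_i,e_i\}$. The
history can be reconstructed step by step from $(\omega,a)$, by the same rule under
both laws.

Under $\Pb_\circ$ the $a_i$ are independent fair bits. Under $\Pb_\theta$ the groups
$(a_i)_{i\in A_m}$ and the remaining fair bits are independent, and group $m$ has
density
\[
\Lambda_m=1-q_m+q_m\prod_{i\in A_m}\big(\tfrac12+a_i\big)
\]
with respect to the uniform distribution. We have $\Lambda_m\le2$ and
$\E_\circ\Lambda_m^2=1+q_m^2((5/4)^{n_m}-1)$. By (\ref{eq:series}) and the
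Cauchy--Schwarz inequality, for every $M$,
\[
\tfrac12\,\E_\circ\Big|\prod_{m\le M}\Lambda_m-1\Big|
\le\tfrac12\sqrt{e^{\beta^2}-1}\le\beta .
\]
Total variation distance on a product space is the supremum of the distances between
finite-dimensional marginals. Therefore
\begin{equation}\label{eq:tv}
|\E_\theta X-\E_\circ X|\le\beta
\quad\text{for every $[0,1]$-valued function $X$ of $\omega$ and the history.}
\end{equation}

\emph{Part 1.}
Consider the following functions of the history, and the following event:
\[
D_m(\theta):=\frac1{|T_m|}\sum_{i\in A_m}a_i(\theta)F_i(\theta)\in[0,1],\qquad
G_\theta:=\Big\{\sum_m\kappa_m\ind{D_m(\theta)\ge\tfrac18}=\infty\Big\}.
\]
Let $\F_m$ be generated by the history up to and including time $\max T_m$, with
$\F_0$ trivial. Then $D_m(\theta)$ is $\F_m$-measurable. Fix $\theta\ne\theta'$ and
put $D_m:=\max\{D_m(\theta),D_m(\theta')\}$. Under $\Pb_\circ$, each of $a_i(\theta)$
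and $a_i(\theta')$ is a fair bit given $\yx_{<d_i}$. So (\ref{eq:two}) gives
$\E_\circ[D_m\mid\F_{m-1}]\ge1/4$, and hence
$\Pb_\circ(D_m\ge1/8\mid\F_{m-1})\ge1/8$. Using $e^{-z}\le1-z/2$ on $[0,1]$ and
conditioning successively,
\[
\E_\circ\exp\Big(-\sum_{m\le M}\kappa_m\ind{D_m\ge\tfrac18}\Big)
\le\exp\Big(-\frac1{16}\sum_{m\le M}\kappa_m\Big)\longrightarrow0 .
\]
Thus $\Pb_\circ(G_\theta\cup G_{\theta'})=1$. Since this holds for every pair, almost
surely at most one of the events $G_\theta$ fails. So some $\theta$ has
$\Pb_\circ(G_\theta)\ge1-1/|\Y|$. For this $\theta$, (\ref{eq:tv}) gives
$\Pb_\theta(G_\theta)\ge1-1/|\Y|-\beta$.

Now work under $\Pb_\theta$ and condition on $(\omega,a)$, which fixes the history. The
groups $(\sigma_i)_{i\in A_m}$ remain independent. For each binary vector $v$, the
unconditional probability that $\sigma$ and $a$ both equal $v$ on $A_m$ is at least
$q_m4^{-n_m}$. The probability that $a$ equals $v$ there is at most $2\cdot2^{-n_m}$.
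Consequently
\[
\Pb_\theta(\sigma_i=a_i\text{ for all }i\in A_m\mid\omega,a)
\ge\tfrac12q_m2^{-n_m}=\tfrac12\beta\kappa_m .
\]
By the second Borel--Cantelli lemma, almost surely on $G_\theta$ there are infinitely
many $m$ for which $D_m(\theta)\ge1/8$ and $\sigma=a$ on $A_m$. For each such $m$,
(\ref{eq:gap}) shows that the average gap on $T_m$ is at least $1/32$. The event in the
lemma therefore has $\Pb_\theta$-probability at least $1-1/|\Y|-\beta$. By Fubini's
theorem, some fixed $(\sigma,\psi)$ achieves the same bound.

\emph{Part 2.}
Take $\beta=1/4$ and write $A_m=\{i_m\}$. The bits $\tau_m:=\sigma_{i_m}$ are
independent with means $q_m/2$, and $Q_M:=\sum_{m\le M}q_m/2\to\infty$. Put
$\phi_m:=F_{i_m}(\theta)/|I_{i_m}|$. By (\ref{eq:two}) we can choose $\theta$ so that
\[
\E_\circ\Big[\frac1{Q_M}\sum_{m\le M}\frac{q_m}2\,\phi_m\Big]\ge\frac12
\qquad\text{for infinitely many }M .
\]
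By (\ref{eq:tv}), the expectation under $\Pb_\theta$ is at least $1/4$ for these $M$.
Under $\Pb_\theta$ the bit $\tau_m$ is independent of $\phi_m$, so we may replace
$q_m/2$ by $\tau_m$. Let $\bar g_m(\sigma,\psi)$ be the expected average gap on $T_m$
in the fixed environment $\nu_{\theta,\sigma,\psi}$. Then (\ref{eq:gap}) gives
\begin{equation}\label{eq:mean}
\limsup_{M\to\infty}\E_\theta\Big[\frac1{Q_M}\sum_{m\le M}\tau_m\bar g_m\Big]
\ge\frac1{16}.
\end{equation}
On the other hand, for every $L$,
\[
\sum_{m\le M}\tau_m\bar g_m\le L+\Big(\sup_{m>L}\bar g_m\Big)\sum_{m\le M}\tau_m,
\qquad
\E_\theta\Big[\Big(\sum_{m\le M}\tau_m\Big)^2\Big]\le Q_M^2+Q_M .
\]
By Cauchy--Schwarz, the left side of (\ref{eq:mean}) is at most
$(\E_\theta\sup_{m>L}\bar g_m^2)^{1/2}$. If $\bar g_m\to0$ for every $(\sigma,\psi)$,
this bound would tend to zero as $L\to\infty$, contradicting (\ref{eq:mean}).
\end{proof}

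\begin{proof}[Proof of Theorem \ref{thm:neg}, Parts 2--4]
For Part 2, apply both parts of Lemma \ref{lem:hide} to the test sequence
$A_m=\{2m\}$, with $\beta=1/4$. For Parts 3 and 4, use the heavy test sequences of
Lemma \ref{lem:heavy}. Gaps are non-negative, so for $n=\max T_m$ we have
\[
\frac1n\sum_{t=1}^ng_t\ge\frac c{|T_m|}\sum_{t\in T_m}g_t .
\]
Part 3 now follows from the second part of Lemma \ref{lem:hide}, and Part 4 from the
first.
\end{proof}

\section{Existence of Weak Asymptotically Optimal Policies}

We now show that both necessary conditions are sufficient, even for matching a
countable set $\Pi=\{\rho_1,\rho_2,\dots\}$ in all environments. A finite set is listed
with repetitions.

The difficulty is that the reward at time $s$ contributes to the value at every time
$t\le s$, with weight $\gamma_s/\Gamma_t$. Each of these values has to be compared with
that of a policy started at $t$, but the agent can follow only one policy at a time.
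We arrange for the policy running at time $s$ to have been started at time $t$ with
probability proportional to $1/\Gamma_t$. A single bandit algorithm then makes all the
comparisons at once. The agent starts this procedure afresh in each of a sequence of
rounds.

\begin{definition}[Round]\label{def:round}
A \emph{round} is given by a finite interval $J$, a set $W\subseteq J$ of \emph{active}
times, an integer $K\ge1$ and a number $B>0$. We require $B_t\le B$ for all $t\in J$,
where
\[
S_t:=\sum_{s\in W,\ s\le t}\frac1{\Gamma_s},\qquad B_t:=\Gamma_tS_t .
\]
The agent sets $\delta:=1/K$, $\eta:=1/(2K^3B)$ and $w_1=\dots=w_K:=1$. Before the first
active time it follows $\rho_1$. At each active time $t$ it draws an independent bit
$\chi_t$ with mean $1/B_t$. If $\chi_t=1$, the current trial, if any, ends and a new
\emph{trial} begins with the action at time $t$. A trial proceeds as follows.
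\begin{enumerate}
\item Draw $k\le K$ with probability $p_k:=(1-\delta)w_k/\sum_lw_l+\delta/K$.
\item Follow $\rho_k$, applied to the whole history, until the next trial begins or $J$
ends.
\item Compute the score $Z:=\sum_s\gamma_sS_sr_s$, summed over the times in the trial.
Multiply $w_k$ by $1+\eta Z/p_k$ before the next index is drawn.
\end{enumerate}
\end{definition}

At active times $B_t\ge1$, with equality at the first. So the bits are well defined,
and the first active time always begins a trial.

\begin{definition}[Matching Policy]\label{def:policy}
Fix integers $1\le K_j\le j$, called \emph{levels}. At time $1$ the policy $\pi$ follows
$\rho_1$. In the $j$th \emph{epoch} $(2^{j-1},2^j]$, put $K:=K_j$ and $N:=N_j(1/K)$.
Set aside the $N-1$ blocks that have the largest intersections with $[1,2^j]$, breaking
ties by index. The times of the epoch outside these blocks are active. Divide the epoch
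into $K$ intervals whose lengths differ by at most one, and play a round on each with
parameters $K$ and $B:=3\cdot2^j/N$.
\end{definition}

Let us check that $B_t\le B$. A block that is not set aside contains at most $2^j/N$ of
the times up to $2^j$. Suppose $t\in I_i$ and $s\le t$. Then $\Gamma_t/\Gamma_s\le1$,
and if $s\in I_{i-d}$ with $d\ge1$, then (\ref{eq:blocks}) gives
$\Gamma_t/\Gamma_s\le2^{1-d}$. Summing over blocks yields $B_t\le3\cdot2^j/N$.

\begin{theorem}\label{thm:pos}
Let $\Pi$ be a countable set of policies. With suitable levels, depending only on
$\disc$, the policy of Definition \ref{def:policy} has the following properties.
\begin{enumerate}
\item If $H_t=o(t)$, then it matches $\Pi$ in mean.
\item If $\disc$ is averaging, then it matches $\Pi$.
\item Suppose in addition that $t\mapsto\Gamma_t$ is a computable map into $\mathbb Q$,
and that the $\rho_k$ are deterministic and uniformly computable. Then in either case
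the policy can be run by a Turing machine with fair coins that produces each action
with probability one.
\end{enumerate}
\end{theorem}

We make three remarks before the proof.
\begin{enumerate}
\item The agent neither predicts nor plans. It consults one policy from $\Pi$ at each
time-step.
\item Suppose $\gamma_t=\gamma^t$ and all times are active. As a round proceeds,
$1/B_t$ approaches $1-\gamma$ and $\gamma_tS_t$ approaches $1$. The trials then have
geometric lengths and are scored by their total reward, as in \cite{XDV24}.
\item The longest blocks are set aside because a few of them could dominate the
variance while occupying a negligible fraction of time. This is what allows irregular
discount functions.
\end{enumerate}

The next three lemmas concern one round. Let $b:=\max J$, and let $\bar V^k_t$ be the
value $V^{\rho_k}_t$ with all rewards after time $b$ replaced by zero. Then
\begin{equation}\label{eq:trunc}
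\sum_{t\in W}\big[V^{\rho_k}_t-\bar V^k_t\big]\le\Gamma_{b+1}S_b\le B .
\end{equation}
Write $U:=\sum_{s\in J}\gamma_sS_sr_s$. This is the sum of the scores of all trials,
since $S_s=0$ before the first active time. Note also that $\eta B\le\delta$.

\begin{lemma}[Trial Lemma]\label{lem:trial}
Given the past, and given that a trial of $\rho_k$ begins at time $t$, its score
satisfies
\[
\E Z=B_t\bar V^k_t,\qquad\E Z^2\le2B\,\E Z .
\]
\end{lemma}

\begin{proof}
At a time $s\in(t,b]$, active or not, the probability that no new trial begins is
$S_{s-1}/S_s$. So the trial includes time $s$ with probability $S_t/S_s$. This event
depends only on the bits $\chi$. Given that it occurs, the interaction from $t$ to $s$
is that of $\rho_k$ with $\mu$. Therefore
\[
\E Z=\sum_{s=t}^b\frac{S_t}{S_s}\,\gamma_sS_s\,\E^{\rho_k}_\mu[r_s\mid\yx_{<t}]
=S_t\Gamma_t\bar V^k_t .
\]
Let $\alpha_s$ be the indicator that the trial includes $s$. Since rewards lie in
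$[0,1]$,
\[
Z^2\le2\sum_{s=t}^b\alpha_s\gamma_sS_sr_s\sum_{l=s}^b\alpha_l\gamma_lS_l .
\]
Condition on everything up to and including time $s$. If $\alpha_s=1$, the inner sum
has expectation $\sum_{l=s}^b(S_s/S_l)\gamma_lS_l\le B_s\le B$. This proves the second
claim.
\end{proof}

The bandit algorithm controls the realised score $U$, whereas values are conditional
expectations. The next lemma relates the two.

\begin{lemma}\label{lem:value}
For any policy $\pi$ and any environment,
\[
\E\exp\Big((1-\delta)\eta U-\eta\sum_{t\in W}V^\pi_t\Big)\le1 .
\]
\end{lemma}

\begin{proof}
For $\min J\le t\le b+1$ put $C_t:=S_{t-1}\Gamma_tV^\pi_t$, so that $C_{\min J}=0$.
For $t\in J$ put $u_t:=\gamma_tS_tr_t$ and $v_t:=\ind{t\in W}V^\pi_t$. The Bellman
equation for $V^\pi$ gives
\[
\E[u_t+C_{t+1}\mid\yx_{<t}]=S_t\Gamma_tV^\pi_t=C_t+v_t .
\]
Also $\eta(u_t+C_{t+1})\le\eta B_t\le\delta$. The derivative of $\ln(1+z)$ is at least
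$1-\delta$ on $[0,\delta]$, and so
\[
(1+\eta C_{t+1})\,e^{(1-\delta)\eta u_t}\le1+\eta(C_{t+1}+u_t).
\]
The conditional expectation of the right side is
$1+\eta(C_t+v_t)\le(1+\eta C_t)e^{\eta v_t}$. Hence
\[
(1+\eta C_t)\exp\Big(\sum_{s\in J,\ s<t}\big[(1-\delta)\eta u_s-\eta v_s\big]\Big)
\]
is a supermartingale that starts at $1$. Evaluate it at $t=b+1$ and use $C_{b+1}\ge0$.
\end{proof}

\begin{lemma}[Round Lemma]\label{lem:round}
Suppose $\pi$ plays a round on $J$ and behaves arbitrarily at other times. For every
environment, $k\le K$ and $\lambda>0$, with probability at least $1-3e^{-\lambda}$,
\[
\sum_{t\in W}\big[V^{\rho_k}_t-V^\pi_t\big]\le\frac{4|W|}K+6K^3B(\lambda+K).
\]
\end{lemma}

\begin{proof}
The claim is trivial for $K=1$, so assume $\delta<1$. Let $w$ be the final weight of
$\rho_k$, and put
\[
A:=\sum_{t\in W}\bar V^k_t,\qquad \hat A:=\sum_{t\in W}\chi_tB_t\bar V^k_t .
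\]
We compare $A$ with $\hat A$, then $\hat A$ with $w$, and then $w$ with $U$.

For $t\in W$, the variable $X:=\eta\chi_tB_t\bar V^k_t$ lies in $[0,\delta]$ and has
mean $\eta\bar V^k_t$ given the past. Since $e^{-X}\le1-(1-\delta)X$, the conditional
expectation of $e^{-X}$ is at most $\exp(-(1-\delta)\eta\bar V^k_t)$. Conditioning
successively,
\begin{equation}\label{eq:one}
\E\exp\big((1-\delta)\eta A-\eta\hat A\big)\le1 .
\end{equation}

Next consider a trial that begins at time $t$, and condition on everything before its
index is drawn. The trial multiplies $w_k$ by $1+X'$, where
$X':=\ind{k\text{ is drawn}}\,\eta Z/p_k$. Lemma \ref{lem:trial} and $p_k\ge1/K^2$ give
\[
\E X'=\eta B_t\bar V^k_t,\qquad \E X'^2\le2\eta BK^2\,\E X'=\delta\,\E X' .
\]
Since $1/(1+z)\le1-z+z^2$ for $z\ge0$, the conditional expectation of $1/(1+X')$ is at
most $\exp(-(1-\delta)\eta B_t\bar V^k_t)$. There are at most $|W|$ trials.
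Conditioning on them successively, with a factor of $1$ for each trial that does not
occur, we obtain
\begin{equation}\label{eq:twob}
\E\exp\big((1-\delta)\eta\hat A-\ln w\big)\le1 .
\end{equation}

Finally, $p_l\ge(1-\delta)w_l/\sum_{l'}w_{l'}$ for every $l$. So a trial with score $Z$
multiplies the total weight by at most $1+\eta Z/(1-\delta)$, and therefore
\begin{equation}\label{eq:three}
(1-\delta)\ln w\le\eta U+\ln K .
\end{equation}

Apply Markov's inequality to (\ref{eq:one}), (\ref{eq:twob}) and Lemma
\ref{lem:value}. With probability at least $1-3e^{-\lambda}$, all three exponents are
at most $\lambda$. Chaining these bounds with (\ref{eq:three}) gives
\[
(1-\delta)^4\eta A\le\eta\sum_{t\in W}V^\pi_t+3\lambda+\ln K .
\]
Now use $(1-\delta)^4\ge1-4\delta$, $A\le|W|$ and (\ref{eq:trunc}). The sum in the
lemma is at most $4|W|/K+B+2K^3B(3\lambda+\ln K)$, which is within the stated bound.
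\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Fix an environment and an index $k$, and define
\[
\Delta_j:=\max_{2^{j-1}\le n\le2^j}\ \sum_{2^{j-1}<t\le n}
\big[V^{\rho_k}_t-V^\pi_t\big],\qquad\text{so that }0\le\Delta_j\le2^j .
\]
For $n$ in epoch $j$, the left side of (\ref{eq:match}) with $\rho=\rho_k$ is at most
$2^{1-j}(1+\sum_{l\le j}\Delta_l)$. It therefore suffices to show that
$\Delta_j/2^j\to0$, in mean for Part 1 and almost surely for Part 2.

Consider an epoch whose parameters satisfy $K\ge k$ and $N\ge K^6$. Apply Lemma
\ref{lem:round} to each of its $K$ rounds with $\lambda:=N/K^5$, and suppose that all
$K$ bounds hold. Each sum in the definition of $\Delta_j$ has three parts. The active
times in completed rounds contribute at most
\[
\frac{4\cdot2^{j-1}}K+K\cdot6K^3\cdot\frac{3\cdot2^j}N\Big(\frac N{K^5}+K\Big)
\le\frac{38\cdot2^j}K .
\]
The inactive times number fewer than $2^j/K$, by the minimality of $N=N_j(1/K)$. An
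unfinished round has length at most $\lceil2^{j-1}/K\rceil\le2^j/K$. Hence
\begin{equation}\label{eq:epoch}
\Pb\Big(\frac{\Delta_j}{2^j}>\frac{40}K\Big)\le3K\exp\big(-N/K^5\big).
\end{equation}

\emph{Part 1.}
Let $K_j$ be the largest $K\le j$ with $N_j(1/K)\ge K^6$. By Lemma \ref{lem:N} we have
$K_j\to\infty$. For large $j$, (\ref{eq:epoch}) then gives
$\E\Delta_j/2^j\le40/K_j+3K_je^{-K_j}$, which tends to zero.

\emph{Part 2.}
The levels must now also make the failure probabilities summable. For given $K$ and $j$
put
\[
N:=N_j(1/K),\qquad R:=\big|\{l\le j:N_l(1/K)=N\}\big| .
\]
Call $K$ \emph{admissible} at $j$ if
\begin{equation}\label{eq:adm}
2^{N/K^5}\ge2^KN^2R^2 .
\end{equation}
This implies $N\ge K^6$. Let $K_j$ be the largest admissible $K\le j$, or $1$ if there
is none.

Each fixed $K$ is admissible at all large $j$. Indeed, Lemma \ref{lem:N} shows that
$C:=\sum_l2^{-N_l(1/K)/(4K^5)}$ is finite. Hence $N\to\infty$ as $j\to\infty$, and
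$R\le C\,2^{N/(4K^5)}$. Together these give (\ref{eq:adm}) for large $j$. It follows
that $K_j\to\infty$.

For large $j$, (\ref{eq:adm}) bounds the right side of (\ref{eq:epoch}) by
$3K2^{-K}N^{-2}R^{-2}$, where $K=K_j$. The triple $(K,N,R)$ determines $j$, and
\[
\sum_{K,N,R\ge1}3K2^{-K}N^{-2}R^{-2}<\infty .
\]
By the Borel--Cantelli lemma, almost surely $\Delta_j/2^j\le40/K_j$ for all large $j$.

\emph{Part 3.}
The blocks and the numbers $N_j(1/K)$ are computable. So are both choices of levels,
since (\ref{eq:adm}) becomes an inequality between integers when raised to the power
$K^5$. All weights, scores and probabilities in Definition \ref{def:round} are
rationals that can be computed exactly. A rational distribution on a finite set can be
sampled from fair coins by rejection.
\end{proof}

The two theorems together give the classification.

\begin{theorem}[Classification]\label{thm:main}
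Let $\Pi$ be a countable set of policies containing the constant ones, and let
$\M_0\subseteq\M\subseteq\M(\Pi)$. For every discount function $\disc$, the following
are equivalent.
\begin{enumerate}
\item $\disc$ is averaging.
\item Some policy matches $\Pi$.
\item Some policy is weakly asymptotically optimal in $\M$.
\end{enumerate}
The versions of statements 2 and 3 in mean are each equivalent to $H_t=o(t)$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:pos} gives $1\Rightarrow2$. We noted $2\Rightarrow3$ after defining
$\M(\Pi)$. Part 4 of Theorem \ref{thm:neg} gives $3\Rightarrow1$. In mean, use Part 1
of Theorem \ref{thm:pos} and Part 3 of Theorem \ref{thm:neg} instead.
\end{proof}

\section{Discussion}

\head{Summary}
Weak asymptotic optimality does not require a class of models. A countable supply of
candidate solutions is enough, provided the discount function is averaging. Otherwise
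it is unattainable even when one of the constant policies is known to be optimal. The
upper and lower bounds meet because they involve the same quantity. If $N$ effective
horizons fill a fixed fraction of the agent's life so far, then the chance of being
misled throughout them is exponentially small in $N$. Condition (\ref{eq:test}) says
that these chances are summable as the length of that life doubles.

\head{Consequences}
\begin{enumerate}
\item Averaging over time is essential. In countable classes, randomised agents can
dispense with it \cite{LLOH16,CCH19}. In $\M_0$ they cannot, whatever the discount
function.
\item Randomness is essential too. For computable environments, \cite{LH11} suggests
replacing the agent's coins by fixed Martin-L\"of random sequences. By Part 1 of Theorem
\ref{thm:neg}, no fixed sequence works throughout $\M_0$.
\item Computable agents can succeed in very large classes. The deterministic
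polynomial-time policies can be listed effectively by attaching clocks to programs.
Take any averaging discount function with computable rational tails. Then one
randomised program is weakly asymptotically optimal in every environment, computable or
not, that has a polynomial-time optimal policy. The program itself need not run in
polynomial time. Part 3 of Theorem \ref{thm:pos} does not apply to the set of all
computable policies, which has no effective list.
\end{enumerate}

\head{Relation to AIXI}
The Bayesian agent for a countable class is self-optimising whenever some policy is
\cite{Hut02}. Theorem \ref{thm:pos} gives an on-policy counterpart in which only the
set of policies is countable. Suppose a class of any cardinality has a weakly
self-optimising policy in $\Pi$, in the sense of \cite{LH11}. Then it lies in
$\M(\Pi)$. For an averaging discount function, our agent is weakly asymptotically
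optimal in the union of all such classes.

\head{Discounting}
Let $\Gamma_t=t^{-(\ln\ln t)^a}$ for large $t$, with $a>0$. Then
$H_t\sim t\ln2/(\ln\ln t)^a$. The computable policies can be matched in mean for every
$a$, but almost surely only for $a>1$. The case $a=1$ still meets the horizon condition
under which BayesExp learns all computable environments \cite[Theorem 15]{LH15}, taking
$\eps_t=(\ln\ln t)^{-1/2}$ there for large $t$. For this discount function it matters
whether we assume that the world is computable or only that the best behaviour is.

Occasional long horizons need not be harmful. Any partition of time into finite
intervals arises as a sequence of blocks, by placing weight $3^{-i}$ on the last time
of the $i$th interval. Blocks of length one, interrupted sufficiently rarely by blocks
of any prescribed length $o(t)$, give an averaging discount function.

\head{Assumptions/Limitations}
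Values are compared from the agent's own history. As with asymptotic optimality in
general, this gives no protection against irreversible mistakes. The environments in
Section 3 need not be computable, so Theorem \ref{thm:main} concerns different classes
from the one in the question of \cite{LH11}. We have not optimised the powers of $K$,
which do not affect the classification.

Our values average over the agent's future coins. In \cite{LH11} the coins are drawn
first, and values refer to the resulting deterministic policy. The almost sure
classification is the same under that convention. Lemma \ref{lem:value} holds for each
fixed seed, and it is the only step of Section 4 that uses the definition of $V^\pi$.
In Lemma \ref{lem:hide}, one conditions $f_t$ on $\omega$ as well, and adds $\omega$ to
each $\F_m$.

\head{Open Questions}
\begin{enumerate}
\item If $H_t\sim ct/\log\log t$, what is the least almost sure bound on the limit
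superior of the average gap that an agent can guarantee in $\M_0$?
\item Which uncountable sets of policies can be matched under a given discount function?
\item Can one agent match all computable policies and also be strongly asymptotically
optimal in all computable environments?
\end{enumerate}

\appendix
\section{Technical Proofs}

\begin{proof}[Proof of Lemma \ref{lem:N}]
1. Suppose $N$ blocks contain at least $\eps2^j$ times in $[1,2^j]$. The
$\lceil N/m\rceil$ of them with the largest intersections contain at least $\eps2^j/m$.
Hence, for every integer $m\ge1$,
\[
N_j(\eps/m)\le N_j(\eps)/m+1 .
\]
If $cm\ge\ln2$, this gives $e^{-cN_j(\eps)}\le2\cdot2^{-N_j(\eps/m)}$, which proves the
first claim. With $m=3$ it gives $8^{-N_j(\eps/3)}\ge2^{-N_j(\eps)}/8$, which proves
the second.

2. Since $|I_i|=H_{t_i}+1$, the first condition implies the second. For $t\in I_i$ we
have $\Gamma_{t_{i+2}}<\Gamma_t/2$, and so $H_t\le t_{i+2}-t_i$. The second condition
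gives $t_{i+2}/t_i\to1$, and therefore implies the first.

Under the second condition, the longest block meeting $[1,2^j]$ has length $o(2^j)$, so
the third holds. If the second fails, then $|I_i|\ge ct_{i+1}$ for some $c>0$ and
infinitely many $i$. For each such $i$, the least $j$ with $2^j\ge t_{i+1}$ has
$N_j(c/2)=1$. So the third fails as well.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:avg}]
1. The longest block meeting $[1,2^j]$ has length $o(2^j/\log j)$. Hence
$N_j(\eps)/\log j\to\infty$ for every $\eps$, and (\ref{eq:test}) follows.

2. A block meeting $(2^{j-1},2^j]$ either starts after $2^{j-2}$ or has length at least
$2^{j-2}$. So for some $c'>0$ and all large $j$, its length is at least
$c'2^j/\log_2j$. Take $\eps:=\min\{c'/2,1/2\}$. For large $j$, a subinterval of
$(2^{j-1},2^j]$ with $\lceil\eps2^j\rceil$ points contains at most $\log_2j$ whole
blocks and meets at most two others. Thus $2^{-N_j(\eps)}\ge1/(4j)$, and the series
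diverges.

3. Give the blocks independent uniform signs. Let $X_n$ be the sum, over $t\le n$, of
the sign of the block containing $t$. The density statement says that $X_n/n\to0$
almost surely.

Suppose $\disc$ is averaging. Fix $\eps$ and $j$, and put $N:=N_j(\eps)$. Omitting the
$N-1$ blocks with the largest intersections with $[1,2^j]$ changes each $X_n$ with
$n\le2^j$ by less than $\eps2^j$. The other intersections have sizes $\ell_i\le2^j/N$,
so $\sum_i\ell_i^2\le4^j/N$. The reduced sum attains its largest absolute value at the
end of one of these intersections. Hoeffding's maximal inequality \cite{Hoe63} says
that some partial sum of independent symmetric terms $\pm\ell_i$ exceeds $u$ in absolute
value with probability at most $2\exp(-u^2/(2\sum_i\ell_i^2))$. Therefore
\[
\Pb\Big(\max_{n\le2^j}|X_n|>2\eps2^j\Big)\le2\exp\big(-\eps^2N_j(\eps)/2\big).
\]
This is summable in $j$ by Lemma \ref{lem:N}. Since $\eps$ was arbitrary, $X_n/n\to0$
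almost surely.

Conversely, suppose $\disc$ is not averaging but $X_n/n\to0$ almost surely. Take a heavy
test sequence from Lemma \ref{lem:heavy}, and let $X'_n$ be the part of $X_n$ that comes
from its blocks. Reversing the signs of all other blocks preserves the joint law and
turns $X_n$ into $2X'_n-X_n$. Hence $X'_n/n\to0$ almost surely. But
$\sum_m2^{-|A_m|}=\infty$, so almost surely there are infinitely many $m$ for which all
signs in $A_m$ are positive. For these $m$,
\[
X'_{\max T_m}-X'_{\max T_{m-1}}=|T_m|\ge c\max T_m ,
\]
which is a contradiction.
\end{proof}

\section{Table of Notation}

\begin{center}
\begin{tabular}{|l|p{11.5cm}|}
\hline
{\bf Symbol}&{\bf Description}\\
\hline
$\Y,\ \X$&Actions; observation/reward pairs\\
$\pi,\ \rho_k,\ \Pi$&The agent; a comparison policy; the set of comparison policies\\
$\M(\Pi)$&Environments solved on average, to any accuracy, by policies in $\Pi$\\
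$\M_0$&Deterministic binary-reward environments with an optimal constant policy\\
$\gamma_t,\ \Gamma_t,\ H_t$&Discount; its tail sum; effective horizon\\
$V^\rho_t,\ g_t$&Value of $\rho$ at the agent's history; the gap $V^*_t-V^\pi_t$\\
$I_i,\ t_i,\ d_i$&The $i$th block; its first and last times\\
$N_j(\eps)$&Fewest blocks that cover a fraction $\eps$ of $[1,2^j]$\\
$A_m,\ T_m$&A group of blocks in a test sequence; the times it contains\\
$\theta,\ \sigma,\ \psi$&Optimal action; bits marking where it matters; noise bits\\
$J,\ W$&The times of a round; its active times\\
$S_t,\ B_t$&Sum of $1/\Gamma_s$ over active $s\le t$; the product $\Gamma_tS_t$\\
$\chi_t,\ Z,\ U$&Indicator that a trial begins; score of a trial; total score of a round\\
$K_j$&Number of policies, and of rounds, in epoch $j$\\
\hline
\end{tabular}
\end{center}

\end{document}
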